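# Discounted dynamic programming with a fixed discount factor can be solved exactly in subcubic expected bit complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a randomized algorithm that finds an optimal policy and the exact optimal values of a discounted dynamic programming problem with $n$ states, $m$ state–action pairs, and $B$-bit rational data, with one denominator per pair. For a fixed discount factor, it uses $\tilde O(mn^{1.8}B)$ expected bit operations. To our knowledge, all earlier bounds are of order at least $mn^2$, even when arithmetic on long numbers has unit cost. The result extends to turn-based stochastic games. We also show that, for data of unrestricted length, every algebraic computation tree for the problem needs $\Omega(n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication.

*Keywords:* Markov decision process, Modified policy iteration, Bit complexity, Policy, Algorithm

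## 1. Introduction

A discounted Markov decision process (MDP) with $n$ states and $m$ state–action pairs can be solved exactly by policy iteration (PI), by value iteration (VI), or by linear programming [18, Ch. 6]. Suppose that the discount factor is fixed. Ye [26] proved that PI is strongly polynomial, and Hansen, Miltersen and Zwick [13] and Scherrer [20] reduced the bound on its number of iterations to $O(m)$. Graur, Sidford and Tu [12] recently obtained a randomized algorithm that needs $\tilde O(mn^2+n^{\omega+1})$ arithmetic operations, where $\omega<2.372$ [1] is the exponent of matrix multiplication. For $B$-bit data, $O(nB)$ iterations of VI suffice; see Tseng [24]. Each iteration takes $O(mn)$ operations. Faster approximate solvers [4, 22] lead to a bound of the same order $mn^2B$, since they have to produce about $nB$ correct bits. Thus each of these bounds contains a term $mn^2$, which is cubic when the number of actions per state is bounded.

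Modified policy iteration (MPI) tries to avoid the linear systems of PI by taking a few cheap steps instead. Feinberg, Huang and Scherrer [9], extending [8], showed that MPI and its relatives can then stall for arbitrarily long while two values agree in their leading digits. PI does not stall, but it works with fractions of about $nB$ bits, and $n^2$ operations on such numbers already cost $n^3B$ bit operations. So an improved count of arithmetic operations does not by itself give a subcubic running time. For evaluating a *single* policy, this barrier was removed by Storjohann [23], who lowered Dixon's [7] cubic bound for integer linear systems to $\tilde O(n^\omega B)$ bit operations.

In this note, we remove the barrier for the optimization problem. Our algorithm, called *lifted policy iteration (LPI)*, produces each further bit of the optimal values at an amortized cost that is smaller, by a power of $n$, than the size of the transition table. For a fixed discount factor and rational data with one denominator per pair, it needs $\tilde O(mn^{1.8}B)$ expected bit operations (Theorem 1). The same bound holds for turn-based stochastic games (Corollary 2). We also adapt the example in [9] to show that, for data of unrestricted length, no algebraic computation tree can find an optimal policy with fewer than $\Omega(n^\omega)$ operations (Theorem 3).

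We remark that several ingredients are known. Action elimination goes back to MacQueen [16], and its combination with approximate solves and uniformly random policies is used in [12]. Sampled VI is analyzed by Kearns and Singh [14]. Lemma 7 is a real-valued form of Storjohann's high-order lifting [23]; Wan [25] gave a real-valued form of Dixon's method. On-line convolution is due to Fischer and Stockmeyer [10], and postponing the update of an inverse is standard in dynamic matrix algorithms [19]. The difficulty addressed here is that lifting requires a fixed matrix, whereas the policy that is good at the current precision may change after every bit. We keep the matrix fixed and encode the changes of policy as a sparse stream of reward digits. Finally, the algebraic core of Theorem 3 is a theorem of Andrews [2]. Chen and Wang [6] proved a lower bound of the order of the input size for approximate solution.

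## 2. Lifted policy iteration

Section 2.1 sets up the model and the measure of complexity. Section 2.2 gives the algorithm and states the results, whose proofs are in Section 3.

### 2.1. Discounted rewards and the size of the data

Let $\mathbb X$ be the state set, $n:=|\mathbb X|$, and let $\beta\in(0,1)$ be the discount factor. Number the state–action pairs $i=1,\dots,m$. Pair $i$ belongs to a state $x_i$ and has a reward $r_i$ and a row vector $p_i$ of transition probabilities. A *policy* $\phi$ selects one pair $\phi(x)$ at each state $x$. The optimal value $v^*$ is the fixed point of
$$Tv(x):=\max_{i:\,x_i=x}\{r_i+\beta p_iv\}.$$
All norms are maximum norms or the induced matrix norms, and $H:=\lceil 1/(1-\beta)\rceil$.

Define the $m\times n$ matrix $N$ and the vector $g$ of *gaps* by
$$(Nv)_i:=v(x_i)-\beta p_iv,\qquad g:=Nv^*-r .$$
The subscript $\phi$ selects the rows $\phi(x)$, $x\in\mathbb X$. Then $\|N\|\le2$ and $\|N_\phi^{-1}\|\le H$. A policy is optimal if and only if $g_\phi=0$, and such a policy exists [18, Ch. 6].

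We say that the data have *$B$ bits* if

- $\beta$ is a fraction;
- for each $i$, the reward $r_i$ and the entries of $p_i$ are fractions with a common denominator;
- all these numerators and denominators are at most $2^B$ in absolute value.

The full table then occupies $O(mnB)$ bits. We count bit operations on a random-access machine with logarithmic cost and fair coins. The notation $\tilde O$ hides powers of $\log(mBH)$.

Divide the rewards by a power of two between $2H2^B$ and $4H2^B$. After this scaling, $\|v^*\|\le1/2$ and $\|g\|\le1$. For each $i$, let $Q_i\le 2^{4B+2}$ be a positive integer such that $Q_ir_i$ and the row $Q_iN_i$ are integral, and put
$$W:=4B+4+\lceil\log_2m\rceil .$$
Each row $Q_iN_i$ has absolute sum at most $2^W$. Cramer's rule, applied to an optimal policy, therefore shows that
$$\text{the entries of }v^*\text{ have denominators at most }2^{nW},\qquad g_i\ne0\ \Rightarrow\ |g_i|\ge2^{-(n+1)W}.\tag{1}$$

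### 2.2. The algorithm

Fix constants $\sigma$ and $\tau$ with $\max\{\omega,2.1\}<\sigma<\tau<3$, and set
$$b:=\lceil n^{\sigma/3}\rceil,\qquad \Lambda:=(2n+5)W,\qquad\delta_t:=2^{-t}.$$
To *draw a base* from a set $A$ of pairs means to choose each $\phi(x)$ uniformly among the pairs of $A$ at $x$, independently for different states.

For every policy $\phi$ we have $v^*=N_\phi^{-1}(r_\phi+g_\phi)$. The algorithm keeps a base $\phi$ and approximates $g_\phi$ by a vector $h_t$, one digit at a time.

**Algorithm 1** (*LPI*). Let $A_0$ be the set of all pairs. Draw a base $\phi$ from $A_0$, and set $h_0=0$ and $C=\emptyset$. At *stage* $t=0,\dots,\Lambda-1$, write
$$v_t:=N_\phi^{-1}(r_\phi+h_t),\qquad\rho_t:=(r-Nv_t)/\delta_t,\tag{2}$$
and perform the following steps.

1. Compute $\tilde\rho$ with $|\tilde\rho(i)-\rho_t(i)|\le1/(64H)$ for all $i\in A_t$.
2. By sampled VI with rewards $\tilde\rho$, compute estimates $f(i)$ of $g_i/\delta_t$ for $i\in A_t$, and estimates $f'(x)$ of $(g_\phi-h_t)(x)/\delta_t$ for $x\in\mathbb X$.
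3. Set $A_{t+1}=\{i\in A_t:|f(i)|<1/4\}$. Let $d_t(x)$ be an integer nearest to $2f'(x)$, and set $h_{t+1}=h_t+\delta_{t+1}d_t$. Add to $C$ every $x$ with $d_t(x)\neq0$.
4. If $|C|>b$, draw a new base from $A_{t+1}$ and reset $h_{t+1}=0$ and $C=\emptyset$.

The vectors $v_t$, $h_t$ and $\rho_t$ are never written out in full. Section 3 describes how steps 1 and 2 are carried out. The implementation of step 1 also yields a final approximation $\hat v$ of $v^*$. If
$$\|T\hat v-\hat v\|\le2^{-(2n+4)W},\tag{3}$$
the algorithm returns a policy attaining the maxima in $T\hat v$ and recovers $v^*$ from $\hat v$ by continued fractions. Otherwise it starts again.

**Theorem 1.** *Let $\max\{\omega,2.1\}<\tau<3$. For every MDP with $B$-bit data, LPI returns an optimal policy and the exact optimal values, and its expected number of bit operations is*
$$\tilde O\big(mnB\,(n^{\tau/3}+H^5)\big).$$
*In particular, for a fixed discount factor this number is $\tilde O(mn^{1.8}B)$.*

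The last statement uses $\omega<2.372$. With the recently announced bound $\omega\le9/4$ [17], the exponent $1.8$ can be replaced with any number greater than $1.75$.

In a *turn-based stochastic game*, some states belong to a minimizing player, and at these states the maximum in $T$ is replaced with a minimum.

**Corollary 2.** *Within the bound of Theorem 1, one can compute the exact value and optimal strategies for both players in a discounted turn-based stochastic game with $B$-bit data.*

Note that LPI is not strongly polynomial, and that its improvement over VI concerns dense transition tables. The number of stages is of the same order as the number of sweeps needed by VI and MPI in the worst case; see Remark 9. The saving lies in the cost of a stage.

The next result concerns the arithmetic model. An *algebraic computation tree* may add, subtract, multiply and divide, use real constants, and branch on signs and on fair coins.

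**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\beta\in(0,1)$ and $n\ge6$. Suppose that an algebraic computation tree of depth $s$ returns an optimal policy with probability at least $2/3$ for every MDP with discount factor $\beta$, $n$ states, $n+1$ pairs, and rational data of any length. Then $s\ge cn^\omega$.*

The two theorems refer to different models, so Theorem 3 does not show that Theorem 1 is optimal. We do not know whether $\tilde O(n^{\omega+\varepsilon}B)$ bit operations suffice when $m=O(n)$.

## 3. Proofs

Call a stage *accurate* if all the estimates in its step 2 have error at most $1/8$. In an MDP, $g\geq0$, but we keep absolute values so that the arguments also apply to games.

**Lemma 4.** *Suppose that the stages before $t$ are accurate. Then:*

(a) *$A_t$ contains every pair with zero gap, and $|g_i|\le\delta_t$ for $i\in A_t$;*

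(b) *$\|g_\phi-h_t\|\le\delta_t$, $\|v^*-v_t\|\le H\delta_t$, and $|\rho_t(i)|\le3H$ for $i\in A_t$;*

(c) *if stage $t$ is also accurate, then $\|d_t\|\le2$, and after its step 3 every $x\in C$ satisfies $|g_{\phi(x)}|\ge\delta_t/8$.*

**Proof.** The last two bounds in (b) follow from the first one and (a), because
$$N_\phi(v^*-v_t)=g_\phi-h_t,\qquad\delta_t\rho_t=N(v^*-v_t)-g.\tag{4}$$
For $t=0$, statement (a) and the first bound in (b) follow from $\|g\|\le1$.

Assume (a) and (b) at an accurate stage $t$. A deleted pair has $|g_i|\ge\delta_t/8>0$, and a retained pair has $|g_i|\le3\delta_t/8\le\delta_{t+1}$. This gives (a) for $t+1$.

Since $|f'(x)|\le9/8$, we have $|d_t(x)|\le2$. Also,
$$|g_{\phi(x)}-h_{t+1}(x)|\le(1/8+1/4)\delta_t\le\delta_{t+1}.$$
If a new base is drawn, the bound $\|g_\phi-h_{t+1}\|\le\delta_{t+1}$ follows from (a) instead. This gives (b) for $t+1$.

Finally, suppose that $x$ entered $C$ at stage $t'\le t$. At that stage $h_{t'}(x)=0$ and $|f'(x)|\ge1/4$. Hence $|g_{\phi(x)}|\ge\delta_{t'}/8\ge\delta_t/8$. □

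**Lemma 5.** *After preprocessing that costs $\tilde O(mnB)$, step 2 can be performed with $\tilde O(mH^5)$ bit operations so that, given accurate earlier stages, the stage is accurate with probability at least $1-1/(4\Lambda)$.*

**Proof.** Store $\beta$ and the cumulative sums of each $p_i$ to $O(\log(mH))$ bits. Binary search then draws a state, at cost $\tilde O(1)$, from a distribution whose total variation distance from $p_i$ is at most $1/(1024H^2)$.

Let $u$ be a vector with $\|u\|\le H$ and entries of $\tilde O(1)$ bits. By Hoeffding's inequality, $\tilde O(H^4)$ fresh draws give a number $S_i(u)$, on a fixed dyadic grid of $\tilde O(1)$ bits, such that
$$|S_i(u)-\beta p_iu|\le1/(64H).$$
The failure probability can be made smaller than any fixed power of $1/(mBH)$. By a union bound, we may assume that all the estimates below satisfy this inequality.

Put $w:=(v^*-v_t)/\delta_t$. By Lemma 4 and (4), $\|w\|\le H$ and
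$$\max_{i\in A_t:\,x_i=x}\{\rho_t(i)+\beta p_iw\}=w(x)+\max_{i\in A_t:\,x_i=x}\{-g_i/\delta_t\}=w(x).$$
Start from $w_0=0$. Let $w_{k+1}(x)$ be the maximum of $\tilde\rho(i)+S_i(w_k)$ over the pairs $i\in A_t$ at $x$, truncated to $[-H,H]$. Then
$$\|w_{k+1}-w\|\le\beta\|w_k-w\|+1/(32H).$$
For $k=\lceil H\ln(64H)\rceil$ this gives $\|w_k-w\|\le1/64+1/32=3/64$.

Consequently, for every pair $i$, whether in $A_t$ or not, $w_k(x_i)-S_i(w_k)$ is within $7/64$ of $(Nw)_i$. Let $f'(x)$ be this number for $i=\phi(x)$. For $i\in A_t$, let $f(i)$ be this number minus $\tilde\rho(i)$. By (4), all errors are at most $1/8$. □

**Lemma 6.** *There is a number $\nu=O(1+(n/b)\log m)$ such that the probability that more than $\nu$ bases are drawn before an inaccurate stage occurs is at most $1/4$.*

**Proof.** Suppose that the $j$th base $\phi$ is drawn from $A=A_{t_j}$, and let $A(x)$ be the set of pairs of $A$ at $x$. For $t\ge t_j$, let
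$$U_t:=|\{x:|g_{\phi(x)}|\ge\delta_t/8\}|,\qquad\mu_t:=\sum_{x\in\mathbb X}\frac{|\{i\in A(x):|g_i|\ge\delta_t/8\}|}{|A(x)|}.$$
Given the past, $\mu_t$ is the expectation of $U_t$, and both are nondecreasing in $t$. Let $t^*$ be the first $t\ge t_j$ with $\mu_t>b/4$, or $\infty$ if there is none.

Call the base *productive* if $U_t\le b$ for all $t_j\le t<t^*$. By monotonicity and Markov's inequality, this has conditional probability at least $3/4$.

Put $\Phi_j:=\sum_x\ln|A(x)|$. While the stages are accurate, $\Phi_j$ is nonincreasing in $j$ and lies in $[0,n\ln m]$. Suppose that base $j$ is productive and that base $j+4$ is drawn. By Lemma 4(c), base $j$ is not replaced before the end of stage $t^*$. Every base lasts at least one stage, so $t_{j+4}\ge t^*+4$. By Lemma 4(a), all pairs with $|g_i|\ge\delta_{t^*}/8$ have been deleted by then. Since $-\ln(1-z)\ge z$,
$$\Phi_j-\Phi_{j+4}\ge\mu_{t^*}>b/4 .$$
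These differences sum over $j$ to at most $4n\ln m$. Hence at most $\nu_0:=\lceil16(n/b)\ln m\rceil+4$ bases are productive.

The expected number of draws needed to obtain $\nu_0+1$ productive bases is at most $4(\nu_0+1)/3$; here draws after the end of the accurate part of the run are counted as productive. Markov's inequality proves the lemma with $\nu=6(\nu_0+1)$. □

It remains to implement step 1. Set
$$\varepsilon:=(\tau-\sigma)/3,\qquad L:=\lceil n^{1-\sigma/3}\rceil,\qquad K:=LW,\qquad J:=L+7 .$$
Then $bK=O(nW)$ and $J=O(n^{0.3})$.

We use two bounds for integer matrices with $k$-bit entries.

- Two $n\times n$ matrices can be multiplied with $\tilde O(n^\sigma k)$ bit operations.
- An $n\times n$ matrix and an $n\times O(n^{0.3})$ matrix can be multiplied with $\tilde O(n^{2+\varepsilon}k)$ bit operations, by Le Gall [15].

These bounds hold for bit operations because the underlying bilinear algorithms can be taken over the rationals [5, Ch. 15], and their intermediate numbers have $O(k+\log n)$ bits.

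A vector with $O(K)$-bit dyadic entries can be cut into $O(L)$ vectors with $W$-bit entries. Applying the second bound to $\lceil m/n\rceil$ blocks of the integer rows $Q_iN_i$, we see that
$$N\text{ can be multiplied exactly by such a vector with }\tilde O(mn^{1+\varepsilon}W)\text{ bit operations.}\tag{5}$$

For a base $\phi$, define
$$X:=N_\phi^{-1},\qquad Y:=NX,\qquad M:=\operatorname{diag}(Q_\phi)N_\phi,\qquad Z:=M^{-1}=X\operatorname{diag}(Q_\phi)^{-1}.$$
Whenever a base is drawn, we compute its *table*, which consists of the entries of $X$, $Y$ and $Z$ to within $2^{-(J+5)W}$.

To do so, run Newton's iteration $X'\leftarrow X'(2I-N_\phi X')$ from $X'=I$, rounding to $O(K)$ bits. The residual $I-N_\phi X'$ initially has norm $\beta$, and each iteration squares it up to the rounding error. Hence $O(\log(HK))$ iterations suffice. Including the product $NX$,
$$\text{a table costs }\tilde O(mn^{\sigma-1}K)\text{ bit operations.}\tag{6}$$

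The table of $X$ has about $n^2K$ bits, which is too many to read each time that we solve a system. The next lemma reads only a few short segments of each entry.

**Lemma 7.** *Let $\|a\|\le7H$, and suppose that $z_0:=\operatorname{diag}(Q_\phi)a$ is integral. Given the table, $Xa$ can be computed to within $2^{-JW}$ with $\tilde O(n^{2+\varepsilon}W)$ bit operations.*

**Proof.** We have $Xa=Zz_0$ and $\|z_0\|\le2^{2W}$. We construct integer vectors $z_1,\dots,z_J$ such that
$$Zz_j\equiv2^{jW}Zz_0\pmod{\mathbb Z^n},\qquad\|Zz_j\|\le1.\tag{7}$$
The second condition implies $\|z_j\|\le\|M\|\le2^W$.

For $k\le J$, the table gives a matrix $F_k$ with $5W$-bit entries that agrees with $2^{kW}Z$, modulo 1, to within $2^{1-5W}$ in each entry. Given $z_j$, compute $F_kz_j$ and reduce it modulo 1 to a vector $y$ with $\|y\|\le1/2$. Since $z_j$ is integral and $n\le2^W$,
$$y=2^{kW}Zz_j-\iota+\eta,\qquad\text{where }\iota\in\mathbb Z^n\text{ and }\|\eta\|\le2^{1-2W}.$$
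As $\|M\eta\|<1/2$, rounding $My$ yields exactly the integer vector
$$z_{j+k}:=2^{kW}z_j-M\iota .$$
It satisfies (7), because $Zz_{j+k}=y-\eta=2^{kW}Zz_j-\iota$.

For $k=1,2,4,\dots$, apply this operation to $z_0,\dots,z_{k-1}$ simultaneously. This produces $z_1,\dots,z_J$ with $O(\log(2J))$ products of an $n\times n$ matrix and an $n\times O(J)$ matrix, all with $O(W)$-bit entries.

By (7), the vectors $e_j:=2^WZz_j-Zz_{j+1}$ are integral. One more such product, using $5W$ fractional bits of $Z$, determines them by rounding. Finally,
$$\sum_{j<J}2^{-(j+1)W}e_j=Zz_0-2^{-JW}Zz_J ,$$
and $\|Zz_J\|\le1$. □

**Lemma 8.** *Suppose that the stages are accurate and that at most $\nu$ bases are drawn. Then step 1 of all stages, together with a vector $\hat v$ satisfying $\|\hat v-v^*\|\le3H\delta_\Lambda$, can be computed with*
$$\tilde O\big(\nu\,mn^{\sigma-1}K+(\nu+\Lambda/K)\,mn^{1+\varepsilon}W\big)$$
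*bit operations. Step 1 of a given stage relies only on the accuracy of the earlier stages.*

**Proof.** Group the stages into *epochs*. An epoch ends after $K$ stages, when the base is replaced, or when the run ends, whichever comes first. There are $O(\nu+\Lambda/K)$ epochs. The tables are accounted for by (6), so it suffices to show that an epoch costs $\tilde O(mn^{1+\varepsilon}W)$.

*The start of an epoch.* Let $t_0$ be its first stage. We maintain a vector $\hat v\in\delta_{t_0}\mathbb Z^n$ with $\|\hat v-v^*\|\le3H\delta_{t_0}$, and the exact vectors
$$c:=(r-N\hat v)/\delta_{t_0}\ \text{ on }A_{t_0},\qquad a:=(r_\phi+h_{t_0}-N_\phi\hat v)/\delta_{t_0}.$$
Initially $\hat v=0$. By Lemma 4, the entries of $c$ and $a$ are at most $1+6H\le7H$ in absolute value. Since $h_{t_0}\in\delta_{t_0}\mathbb Z^n$, each entry becomes an integer when it is multiplied by the corresponding $Q_i$. Thus these entries have $O(W)$ bits, however large $t_0$ is.

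Within the epoch, write $d^j:=d_{t_0+j}$. For a stage $t=t_0+s$ of the epoch, (2) gives
$$v_t=\hat v+\delta_{t_0}X\Big(a+\sum_{j<s}2^{-j-1}d^j\Big),\qquad\rho_t=2^s(c-Ya)-\sum_{j<s}2^{s-j-1}Yd^j .\tag{8}$$
The base has not been replaced before stage $t$. Hence the vectors $d^j$ in (8) are supported on the current set $C$, and $|C|\le b$.

Let $e:=\lceil\log_2(384HbK)\rceil$. Then $e=O(\log(mBH))$ and $e\le6W$. By Lemma 7 and (5), we compute $Xa$ and then dyadic numbers $o_i$ within $2^{-K-e}$ of $(c-Ya)_i$, for $i\in A_{t_0}$. Let $y_{ix}$ be the table entry for $Y_{ix}$. It is at least as accurate.

*The stages of an epoch.* For $i\in A_{t_0+s}$, define the integer
$$R_i(s):=\lfloor2^{s+e}o_i\rfloor-\sum_{x\in C}\sum_{j<s}\lfloor2^{s-j-1+e}y_{ix}\rfloor\,d^j(x).$$
Each floor differs by at most 2 from the corresponding exact term of $2^e\rho_t(i)$ in (8). Therefore
$$|R_i(s)-2^e\rho_t(i)|\le2+4bK\le2^e/(64H),$$
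and $\tilde\rho(i):=2^{-e}R_i(s)$ meets the requirement of step 1. By Lemma 4(b), $R_i(s)$ has $\tilde O(1)$ bits. We stop maintaining it when $i$ is deleted.

For a real number $y$, put $y^{[0]}:=\lfloor2^ey\rfloor$ and
$$y^{[k]}:=\lfloor2^{k+e}y\rfloor-2\lfloor2^{k-1+e}y\rfloor\in\{0,1\},\qquad k\ge1 .$$
For $k\geq 1$ these are binary digits of $y$, so they can be read from its stored expansion. We have $R_i(0)=o_i^{[0]}$ and
$$R_i(s+1)=2R_i(s)+o_i^{[s+1]}-\sum_{x\in C}\ \sum_{j\le s}y_{ix}^{[s-j]}\,d^j(x).\tag{9}$$

For fixed $i$ and $x$, the inner sum in (9) is the convolution of a sequence known in advance with a sequence that arrives one term per stage. All its values can be produced on time at total cost $\tilde O(K)$, as in [10]. To see this, add the term $j=s$ directly. For each $\ell\geq0$, as soon as an aligned block of $2^\ell$ terms $d^j(x)$ is complete, convolve it by fast multiplication with the digits $y^{[k]}_{ix}$, $2^\ell\le k<2^{\ell+1}$. The result affects only later values of $s$, and each $\ell$ costs $\tilde O(K)$ in total.

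No work is needed for $x$ before it enters $C$, since its earlier digits are zero. The update (9) is performed only if the epoch continues, in which case $|C|\le b$. Hence all the stages of the epoch cost $\tilde O(mbK)=\tilde O(mnW)$.

*The end of an epoch.* Suppose that the epoch has $s$ stages, and let $t_1:=t_0+s$. Using (8), the computed $Xa$, and at most $b$ columns of the table of $X$, find an integer vector $u$ with
$$\|u-(v_{t_1-1}-\hat v)/\delta_{t_1}\|\le1 .$$
This costs $\tilde O(nbK)$, and the entries of $u$ have $O(K)$ bits. Replace $\hat v$ with $\hat v+\delta_{t_1}u$, at cost $O(n\Lambda)$. By Lemma 4(b), the new vector is within $(2H+1)\delta_{t_1}\le3H\delta_{t_1}$ of $v^*$.

The new vector $c$ is $2^sc-Nu$, restricted to $A_{t_1}$. If the base is kept, the new vector $a$ is
$$2^sa+\sum_{j<s}2^{s-j-1}d^j-N_\phi u .$$
If the base is replaced, the new $a$ consists of the entries of the new $c$ at the pairs of the new base. By (5), these vectors are computed exactly within the claimed bound. □

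**Proof of Theorem 1.** Suppose first that (3) holds. Then $\|\hat v-v^*\|\le H2^{-(2n+4)W}$. A pair $i$ that attains the maximum in $T\hat v(x_i)$ satisfies
$$|g_i|\le\|T\hat v-\hat v\|+2\|\hat v-v^*\|\le3H2^{-(2n+4)W}<2^{-(n+1)W}.$$
By (1), $g_i=0$, so the returned policy is optimal.

Moreover, $\|\hat v-v^*\|<2^{-2nW-1}$. By (1), each $v^*(x)$ is thus the unique fraction with denominator at most $2^{nW}$ at this distance from $\hat v(x)$. The fast continued fraction algorithm [11, Ch. 11] finds it with $\tilde O(nW)$ bit operations. Hence every output is correct, whatever the outcomes of the coin tosses.

By Lemmas 5 and 6, with probability at least $1/2$ all stages of a run are accurate and at most $\nu=\tilde O(n^{1-\sigma/3})$ bases are drawn. On this event, Lemma 8 gives
$$\|T\hat v-\hat v\|\le2\|\hat v-v^*\|\le6H\delta_\Lambda\le2^{-(2n+4)W},$$
so (3) holds.

We bound the cost of such a run. We have $K=O(n^{1-\sigma/3}W)$ and $\Lambda/K=O(n^{\sigma/3})$. Also $1-\sigma/3\le\sigma/3$. The bound in Lemma 8 is therefore
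$$\tilde O\big(mn^{\sigma-1}n^{2-2\sigma/3}W+n^{\sigma/3}mn^{1+\varepsilon}W\big)=\tilde O(mn^{1+\tau/3}W).$$
Steps 2–4 cost $\tilde O(\Lambda mH^5)=\tilde O(mnWH^5)$ in total. To evaluate $T\hat v$ exactly, cut $\hat v$ into $O(n)$ vectors with $W$-bit entries and use square matrix multiplication. This costs $\tilde O(mn^{\sigma-1}W)$, and $\sigma-1\le1+\tau/3$. Since $W=\tilde O(B)$, the total is within the bound of the theorem.

Abandon any run that exceeds this bound or deletes all the pairs at some state. The uniform choices in drawing a base are made by rejection, at expected cost $\tilde O(1)$ each, and rejected tosses are not counted toward the cutoff. The expected number of runs is at most two. □

**Proof of Corollary 2.** In a game, $T$ is again a $\beta$-contraction whose fixed point $v^*$ is the value. At each state, the maximum or minimum of $-g_i$, as appropriate, is zero, and choosing a pair with zero gap at every state gives optimal strategies for both players [21]. Thus (1) holds.

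Let a base select one pair at every state, regardless of its owner. In Lemma 5 and in the final step of the algorithm, replace the maximum with a minimum at the minimizer's states. The proofs above do not use the signs of the gaps, so they apply without further changes. □

**Remark 9.** The three-state example of [9] can be modified to show that VI and MPI need order $nB$ sweeps for a fixed rational $\beta$. In that example, state 2 is absorbing with reward 0, state 3 is absorbing with reward 1, and action 0 at state 1 earns 0 and leads to state 3.

Let action 1 earn $\beta/(1-\beta)$ and lead into a chain of $k=n-3$ new states. Each state of the chain except the last earns 0, advances with probability $2^{-B}$, and otherwise moves to state 2. The last state earns $-1$ and moves to state 2. Then action 0 is the unique optimal action.

After $\ell$ sweeps from the zero vector, the value at state 3 is $(1-\beta^\ell)/(1-\beta)$, and the value at the head of the chain is at least $-2^{-B(k-1)}$. So action 0 is greedy only if $\beta^{\ell}/(1-\beta)\le2^{-B(k-1)}$. This requires $\ell=\Omega(nB)$.

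For Theorem 3, we replace state 3 of the example in [9] with a general Markov chain.

**Example 1.** Let $k:=n-2$. There are a decision state, an absorbing state with reward 0, and $k$ chain states.

- Chain state $j$ has one action. It earns $q_j$ and moves to chain state $l$ with probability $P_{jl}$.
- At the decision state, action 0 earns 0 and moves to chain state $l$ with probability $u_l$.
- At the decision state, action 1 earns $R$.

All remaining probability goes to the absorbing state. The parameters range over the open set $\Omega$ on which $P_{jl},u_l\in(0,1/k)$, while $q$ and $R$ are arbitrary. They are in invertible affine correspondence with the entries of
$$G:=\begin{pmatrix}I-\beta P&q\\ \beta u^{\mathsf T}&R\end{pmatrix},\qquad\det G=\det(I-\beta P)\,\big(R-\beta u^{\mathsf T}(I-\beta P)^{-1}q\big).$$
On $\Omega$ we have $\det(I-\beta P)>0$. Hence action 1 is the unique optimal action if $\det G>0$, and action 0 is the unique optimal action if $\det G<0$. □

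**Proof of Theorem 3.** Let $\underline R(\ell)$ be the border rank of $\ell\times\ell$ matrix multiplication. We use two known facts.

- Andrews [2, Section 3] proved that, in characteristic zero, a division-free circuit computing a nonzero multiple of the determinant of an $\ell\times\ell$ matrix of variables has at least $c_1\underline R(\lfloor\ell/4\rfloor)$ multiplication gates, where $c_1>0$ is an absolute constant.
- Bini's theorem [3], [5, Ch. 15] gives $\underline R(\ell)\ge\ell^\omega$.

Apply the tree to Example 1. Represent the value at each node as a quotient of two polynomials in the entries of $G$, using the usual rules for fractions without cancellation. An arithmetic operation requires at most three multiplications of polynomials. So every numerator and denominator has a circuit with at most $3s$ multiplication gates. Let $F$ be the product of the finitely many nonzero polynomials that arise in this way, over all branches of the tree.

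Suppose that none of these polynomials is divisible by $\det G$. Since $\det G$ is irreducible, it does not divide $F$. By Gauss's lemma, substituting $R=\beta u^{\mathsf T}(I-\beta P)^{-1}q$ into $F$ then gives a nonzero rational function. Hence $\Omega$ contains a point at which $\det G=0$ and $F\ne0$.

Near this point every test has a constant outcome, so the distribution of the returned policy is constant. However, every neighborhood of the point contains rational instances with $\det G>0$ and rational instances with $\det G<0$. The tree would have to return each of the two actions with probability at least $2/3$, which is impossible.

Thus one of the polynomials is a nonzero multiple of $\det G$. Since $G$ has order $n-1$, we obtain $3s\ge c_1\lfloor(n-1)/4\rfloor^\omega$. □
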